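# A Short Feasibility Proof for the All-Components QP Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alyaseen, Atanasov and Cortés introduced a quadratic program (QP) for keeping a piecewise continuous control-affine system in the set $\{h\ge 0\}$, where $h$ is a max-min combination of finitely many $C^1$ functions. Their main theorem provides two constant gains that make the QP feasible near a given compact subset of this set. It assumes that, wherever $h$ vanishes, some input points strictly inward for all active components and modes. We give a short proof. When one gain is twice the other, the terms they multiply regroup into three quantities that are nonnegative on the safe set, and one increasing open cover finishes the argument. The original proof also uses the hypothesis on the zero set of $h$, and an example shows that it cannot be restricted to the topological boundary of the safe set.

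## 1 Introduction

An optimization-based controller can only protect a system at states where its constraints can be met. This is a delicate requirement when the safe set involves unions, because a safe state may lie far outside some of the sets being united. The all-components QP controller of Alyaseen, Atanasov and Cortés [1] imposes one barrier inequality per component and relaxes the inactive ones through transition functions. It depends on a barrier gain $\alpha$ and a transition gain $M$. The main result of that work, [1, Thm. 4.9], states that under a strict inward condition, suitable constant gains make the program feasible near any given compact part of the safe set. The other guarantees for the controller rest on this theorem. Our purpose is to prove it by a shorter route.

*Literature review:* QP controllers built from control barrier functions (CBFs) are developed in [2], and nonsmooth Boolean compositions of barrier functions in [6]. The only proof of [1, Thm. 4.9] that we know is the original one. It first finds $\alpha$ by contradiction, extracting subsequences of states and of three kinds of indices. A second contradiction argument finds $M$, and a third step passes to a neighborhood. All three steps use a semicontinuity lemma for the active index sets.

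Later works address related questions for continuous dynamics. The closest in spirit is [9], whose combinatorial CBF constraints involve the quantity $h+|h_i-h|$. The weight in our proof is its analogue for the program of [1]. In [9], feasibility is part of the definition of a combinatorial CBF, and its characterization is left open. The work [10, Prop. 1 and Rem. 1] obtains pointwise feasibility by making a multiplier of the inactive constraints large, and [3, Prop. 2] uses a single multiplier for intersections of infinitely many sets. Both follow the optimal-decay approach [12], in which the multiplier depends on the state. Constant gains on a compact set are obtained in [4, Prop. IV.1] for a conjunction of two constraints, by treating several regions separately.

*Contributions:* We prove the feasibility theorem from one algebraic identity and one application of compactness, using no result of [1]. The compactness argument is the classical one behind Dini's theorem [11, Thm. 7.13], and its pointwise ingredient is the large-multiplier observation just mentioned. Our contribution is to notice that the choice $M=2\alpha$ makes the program of [1] monotone in a single parameter on the safe set, so that this argument applies directly.

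We assume the inward condition at the zeros of $h$ in the compact set considered. The work [1] writes this condition on the boundary of the safe set and applies it at those zeros. Example 3.2 shows that the theorem fails if zeros in the interior are exempted. For completeness, Section 4 derives continuity and safeness of the controller and its adaptive version, for an open state space, a closed convex input set, and almost everywhere continuous dynamics.

*Notation:* We write $[r]=\{1,\dots,r\}$. Closures, boundaries and neighborhoods of sets of states are relative to the state space $\mathcal X$. The symbol $\overline{\operatorname{co}}$ denotes the closed convex hull, and $B_\delta(x)$ is the open ball of radius $\delta$ about $x$.

## 2 Problem Statement

We work in the setting of [1]. The system is

$$\dot x=f(x)+G(x)u,\qquad x\in\mathcal X\subseteq\mathbb R^n,\quad u\in\mathcal U\subseteq\mathbb R^m, \tag{1}$$

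with $\mathcal U\neq\emptyset$. It has finitely many modes $(f_j,G_j)$, each continuous on $\mathcal X$. Mode $j$ agrees with $(f,G)$ on an open set $\mathcal X_j$. These sets are disjoint and their closures cover $\mathcal X$. The modes active at $x$ are

$$\mathcal J(x)=\{j\mid x\in\operatorname{cl}(\mathcal X_j)\}.$$

As in [1, proof of Thm. 4.1(i)], the value of $(f,G)$ at every state is that of some active mode.

The safe set $\mathcal C$ is formed by finitely many nested unions and intersections of the sets $\{h_i\ge0\}$, where $h_1,\dots,h_r$ are $C^1$. Distributing intersections over unions gives

$$\mathcal C=\{x\in\mathcal X\mid h(x)\ge 0\},\qquad h=\max_{\ell\in\mathcal L}h^\ell,\qquad h^\ell=\min_{i\in\mathcal I^\ell}h_i, \tag{2}$$

for finitely many nonempty sets $\mathcal I^\ell$ with union $[r]$. Put

$$g_i=\max\{h^\ell\mid \ell\in\mathcal L,\ i\in\mathcal I^\ell\}.$$

These functions are continuous, and by (2),

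$$g_i\le h,\qquad g_i\le h_i. \tag{3}$$

The set of active components is

$$\tilde{\mathcal I}(x)=\{i\in[r]\mid h(x)=g_i(x)=h_i(x)\}. \tag{4}$$

Equivalently, $i\in\tilde{\mathcal I}(x)$ if $h(x)=h^\ell(x)=h_i(x)$ for some $\ell$ with $i\in\mathcal I^\ell$. This is the definition in [1, Thm. 4.9], and it shows that $\tilde{\mathcal I}(x)$ is never empty.

Let $Q$ and $b$ be continuous, with $Q(x)$ positive definite. The all-components QP controller is

$$
\begin{aligned}
u_{\rm all}(x)={}&\operatorname*{arg\,min}_{u\in\mathcal U}\ u^\top Q(x)u+b(x)^\top u\\
\text{s.t. }&\nabla h_i(x)^\top\big(f(x)+G(x)u\big)+\alpha h_i(x)+M\big(h(x)-g_i(x)\big)\ge0,\quad i\in[r].
\end{aligned}
\tag{5}
$$

The terms $M(h-g_i)$ are the transition functions. The Appendix checks that they vanish where [1] requires them to. We abbreviate the derivative of component $i$ along mode $j$ by

$$a_{ij}(x,u)=\nabla h_i(x)^\top\big(f_j(x)+G_j(x)u\big).$$

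**Assumption 1 (Inward Input on the Zero Set).** The set $\mathcal D\subseteq\mathcal C$ is compact, and each $x\in\mathcal D$ with $h(x)=0$ admits $u_x\in\mathcal U$ such that

$$a_{ij}(x,u_x)>0\qquad\text{for all } i\in\tilde{\mathcal I}(x),\ j\in\mathcal J(x). \qquad\bullet$$

**Definition 2.1 (Local Strict Feasibility).** Program (5) is *locally strictly feasible* at $x$ if a single $u\in\mathcal U$ satisfies its $r$ inequalities strictly at all states near $x$. •

The states with this property form an open set on which the program is feasible. It therefore suffices to solve the following problem.

**Problem 1.** Under Assumption 1, show that there are constants $\alpha,M>0$ for which (5) is locally strictly feasible at every point of $\mathcal D$. •

## 3 Feasibility of the All-Components QP Controller

Raising $\alpha$ alone does not solve Problem 1. At a safe state some $h_i$ may be negative, and the corresponding constraint then tightens as $\alpha$ grows. We avoid this by raising both gains together.

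**Theorem 3.1 (Feasibility with a Single Gain).** *Under Assumption 1, there is $\alpha_0>0$ such that, for every $\alpha\ge\alpha_0$ and $M=2\alpha$, program (5) is locally strictly feasible at every point of $\mathcal D$. In particular, it is feasible in a neighborhood of $\mathcal D$.*

**Proof.** With $M=2\alpha$, the last two terms of the $i$th constraint add up to $\alpha w_i$, where

$$w_i:=h_i+2(h-g_i)=h+(h-g_i)+(h_i-g_i). \tag{6}$$

By (3), the three terms on the right are nonnegative on $\mathcal C$. So for $x\in\mathcal D$ we have $w_i(x)\ge0$, with equality only if $h(x)=0$ and $i\in\tilde{\mathcal I}(x)$.

For $\alpha>0$, let $V_\alpha$ be the set of $x\in\mathcal X$ at which some $u\in\mathcal U$ satisfies

$$a_{ij}(x,u)+\alpha w_i(x)>0\qquad\text{for all } i\in[r],\ j\in\mathcal J(x). \tag{7}$$

For fixed $u$, condition (7) fails exactly on

$$\bigcup_{i,j}\{x\in\operatorname{cl}(\mathcal X_j)\mid a_{ij}(x,u)+\alpha w_i(x)\le0\},$$

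a finite union of closed sets. An input satisfying (7) at one state thus satisfies it at all nearby states. Hence $V_\alpha$ is open, and (5) is locally strictly feasible at each of its points.

Given $x\in\mathcal D$, take $u=u_x$ if $h(x)=0$, and any $u\in\mathcal U$ otherwise. For each $i\in[r]$ and $j\in\mathcal J(x)$, either $w_i(x)>0$, or $w_i(x)=0$ and $a_{ij}(x,u)>0$ by Assumption 1. So (7) holds at $x$ for large $\alpha$.

The open sets $V_\alpha$ therefore cover $\mathcal D$. Since $w_i\ge0$ on $\mathcal D$, the sets $V_\alpha\cap\mathcal D$ increase with $\alpha$. If $\alpha_0$ is the largest index in a finite subcover, then $\mathcal D\subseteq V_\alpha$ for all $\alpha\ge\alpha_0$. ∎

With the customary identification $\partial\mathcal C=\{h=0\}$, the hypotheses of [1, Thm. 4.9] give Assumption 1 for every compact $\mathcal D\subseteq\mathcal C$. Theorem 3.1 then gives the full conclusion of that theorem. The proof did not need three further hypotheses made there: convexity of $\mathcal U$, compactness of $\partial\mathcal C$, and that distinct components differ almost everywhere.

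Step 1 of the proof in [1] makes this identification, since it invokes the inward condition at a point known only to satisfy $h=0$. The next example shows that the theorem would be false without it.

**Example 3.2 (A Zero of $h$ in the Interior).** On $\mathbb R$, take $f=1$, $G=0$, and

$$h=\max\{h_1,\min\{h_2,h_3\}\},\qquad h_1=x,\quad h_2=-x,\quad h_3=x+2.$$

Then $\mathcal C=[-2,\infty)$. At its only boundary point, $\tilde{\mathcal I}(-2)=\{3\}$ and $\nabla h_3^\top f=1>0$. At $x=0$, however, $h=g_2=h_2=0$. The second constraint of (5) reads $-1\ge0$ there, whatever the gains. •

**Remark 3.3 (Other Choices of Gains).** For $M>\alpha>0$, the regrouping in (6) gives, on $\mathcal C$,

$$\alpha h_i+M(h-g_i)=\alpha h+(M-\alpha)(h-g_i)+\alpha(h_i-g_i)\ge\min\{\alpha,M-\alpha\}\,w_i.$$

The openness argument above applies to any gains. The conclusion of Theorem 3.1 therefore holds whenever $\alpha\ge\alpha_0$ and $M\ge\alpha+\alpha_0$.

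In general $M$ must exceed $\alpha$. For $\dot x=x+1$ and $h=\max\{x,-x-2\}$, the inward condition holds at both zeros of $h$, while the second constraint at $x=0$ is $M\ge\alpha+\tfrac12$. •

**Remark 3.4 (Relation to Combinatorial CBFs).** By (3) and (6), $w_i\ge h+|h_i-h|$. Equality holds for a pure intersection, where $g_i=h$, and for a pure union, where $g_i=h_i$. In these two cases, the constraints of (5) with $M=2\alpha$ are those of [9] with a linear class-$\mathcal K$ function. •

## 4 Regularity and Safeness of the Resulting Controllers

The proof of the main theorem is complete. We now derive the closed-loop properties that [1] draws from it. In this section, $\mathcal X$ is open, $\mathcal U$ is closed and convex, and $(f,G)$ is continuous almost everywhere. The last condition holds when $\mathcal J(x)$ is a singleton almost everywhere, as in [1].

A *Filippov solution* of $\dot x=Y(x)$ is an absolutely continuous curve $\phi$ with $\dot\phi(t)\in F[Y](\phi(t))$ for almost every $t$, where

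$$F[Y](x)=\bigcap_{\delta>0}\ \bigcap_{S\text{ null}}\overline{\operatorname{co}}\;Y\big(B_\delta(x)\setminus S\big).$$

We use Filippov's existence theorem [5]: if $Y$ is measurable and locally bounded on an open set, then a solution exists, locally in time, from each point of that set.

A solution *leaves $\mathcal C$ from $x\in\mathcal C$* if there are $t_0<t_1$ with $\phi(t_0)=x$ and $\phi(t)\notin\mathcal C$ on $(t_0,t_1]$. Since $\mathcal C$ is closed, a solution that starts in $\mathcal C$ either stays there or leaves it from a point of $\partial\mathcal C$.

### 4.1 Sufficient Conditions for Continuity and Safeness

The first lemma is a standard fact of parametric optimization, cf. [7].

**Lemma 4.1 (Regularity of a Strictly Feasible QP).** *Let $Z$ be closed and convex, and let $c(y,z)=z^\top P(y)z+q(y)^\top z$, with $P,q$ continuous and $P$ positive definite. Consider minimizing $c(y,\cdot)$ over $z\in Z$ subject to finitely many inequalities $A(y)z+d(y)\ge0$. Suppose some $\bar z\in Z$ satisfies them strictly for all $y$ near $x$. Then, near $x$, the minimizer $z^*(y)$ exists, is unique, and is bounded. If $A$ and $d$ are continuous at $x$, so is $z^*$.*

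**Proof.** Near $x$, the feasible set is nonempty, closed and convex. The cost is strictly convex, and it is coercive uniformly in $y$. This gives existence and uniqueness, and the inequality $c(y,z^*(y))\le c(y,\bar z)$ gives boundedness.

For continuity, it is now enough to show that $y_k\to x$ and $z^*(y_k)\to\hat z$ imply $\hat z=z^*(x)$. The limit $\hat z$ is feasible at $x$. For $s\in(0,1]$, the point $z_s=(1-s)z^*(x)+s\bar z$ is strictly feasible at $x$, hence feasible at $y_k$ for large $k$. Thus $c(x,\hat z)\le c(x,z_s)$. Letting $s\to0$ and using uniqueness gives $\hat z=z^*(x)$. ∎

The second lemma is a version of the nonsmooth barrier arguments in [6] and [1, Thm. 4.7] that avoids generalized gradients. As in [8], the differential inequality is used outside the safe set.

**Lemma 4.2 (No Exit).** *Let $Y$ be bounded on an open set $\mathcal N\subseteq\mathcal X$. Suppose that $\nabla h_i^\top Y\ge-\gamma_i$ on $\mathcal N$ for all $i\in[r]$, with $\gamma_i$ continuous. Suppose also that each $x\in\mathcal N\setminus\mathcal C$ has an index $i$ with $h_i(x)=h(x)$ and $\gamma_i(x)\le0$. Then no Filippov solution of $\dot x=Y(x)$ leaves $\mathcal C$ from a point of $\mathcal N$.*

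**Proof.** Fix $x\in\mathcal N$ and $\epsilon>0$. For $y$ near $x$,

$$\nabla h_i(x)^\top Y(y)\ge-\gamma_i(y)-\|\nabla h_i(x)-\nabla h_i(y)\|\,\|Y(y)\|\ge-\gamma_i(x)-\epsilon.$$

This bound passes to closed convex hulls. Letting $\epsilon\to0$ gives $\nabla h_i(x)^\top v\ge-\gamma_i(x)$ for all $v\in F[Y](x)$. Along a solution $\phi$ in $\mathcal N$, we therefore have $(h_i\circ\phi)'\ge-\gamma_i\circ\phi$ almost everywhere, for every $i$.

Suppose that $\phi(t_0)\in\mathcal C\cap\mathcal N$ and $\phi((t_0,t_1])\subseteq\mathcal N\setminus\mathcal C$. The functions $h\circ\phi$ and $h_i\circ\phi$ are absolutely continuous. A zero of their difference at which the derivative is nonzero is an isolated zero, so there are at most countably many. Thus, for almost every $t\in(t_0,t_1]$, the index $i$ provided by the hypothesis at $\phi(t)$ satisfies

$$(h\circ\phi)'(t)=(h_i\circ\phi)'(t)\ge-\gamma_i(\phi(t))\ge0.$$

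Integrating gives $h(\phi(t_1))\ge h(\phi(t_0))\ge0$, a contradiction. ∎

### 4.2 Fixed-Gain and Adaptive QP Controllers

The adaptive controller $u_{\rm adp}$ of [1] makes the gains in (5) decision variables. It minimizes over

$$(u,\alpha,M)\in\mathcal U\times[c_\alpha,\infty)\times[c_M,\infty)$$

and adds $q_\alpha\alpha^2+q_MM^2$ to the cost, where $c_\alpha,c_M,q_\alpha,q_M>0$. In [1] its constraints are written with $h^\ell$ in place of $g_i$, for every pair $(\ell,i)$ with $i\in\mathcal I^\ell$. Since $M>0$, the two forms are equivalent.

**Theorem 4.3 (Closed-Loop Properties).** *Let Assumption 1 hold, with $\mathcal X$ open, $\mathcal U$ closed and convex, and $(f,G)$ continuous almost everywhere. Let $k$ be either $u_{\rm all}$, with gains as in Theorem 3.1 or Remark 3.3, or $u_{\rm adp}$. Then $\mathcal D$ has an open neighborhood $\mathcal N$ such that*

*(i) $k$ is well defined, single-valued and locally bounded on $\mathcal N$;*

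*(ii) $k$ is continuous at each point of $\mathcal N$ where $(f,G)$ is;*

*(iii) a closed-loop Filippov solution starts from each point of $\mathcal N$, and none leaves $\mathcal C$ from a point of $\mathcal N$.*

**Proof.** For $u_{\rm all}$, let $\mathcal N$ be the set where (5) is locally strictly feasible. For $u_{\rm adp}$, let $\mathcal N$ be that set for the admissible gains $(\bar\alpha,2\bar\alpha)$, where $\bar\alpha=\max\{\alpha_0,c_\alpha,c_M\}$. In both cases $\mathcal N$ is open and contains $\mathcal D$, and Lemma 4.1 applies at each of its points. This gives (i) and (ii), and shows that the adaptive gains are locally bounded.

The field $Y=f+Gk$ is then locally bounded and almost everywhere continuous on $\mathcal N$. It is therefore measurable, and solutions exist. Each point of $\mathcal N$ lies in an open ball on which $Y$ is bounded and both gains belong to $(0,K]$, for some $K$. On this ball the constraints give $\nabla h_i^\top Y\ge-\gamma_i$, where

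$$\gamma_i=K\big(\max\{h_i,0\}+h-g_i\big).$$

If $x\notin\mathcal C$, any $i\in\tilde{\mathcal I}(x)$ satisfies $h_i(x)=h(x)$ and $\gamma_i(x)=0$. Lemma 4.2 now gives (iii). ∎

When $\partial\mathcal C$ is compact, one may take $\mathcal D=\partial\mathcal C$. Every feedback that agrees with $k$ near $\partial\mathcal C$ then keeps all Filippov solutions starting in $\mathcal C$ inside $\mathcal C$. For this choice of $\mathcal D$, Assumption 1 involves only the topological boundary, so Example 3.2 does not affect this conclusion.

## 5 Conclusions

We proved the feasibility theorem of [1] by tying its two gains together. On the safe set, each constraint then carries a nonnegative weight that vanishes only where the inward condition applies. Feasibility near a compact set follows from one increasing open cover. As in the original proof, the threshold $\alpha_0$ comes from compactness and is not explicit, but finding feasible gains is reduced to a monotone search over one scalar.

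## A Vanishing of the Transition Functions

The work [1] attaches to each component an open set $\mathcal X^{h_i}\subseteq\mathbb R^n$ on which $h=h_i$, and asks that the $i$th transition function vanish on its closure. Our proofs do not use this property. We verify it, under the hypothesis made there, to confirm that (5) is an admissible instance of that design (cf. [1, Lem. A.2]).

**Lemma A.1 (Admissibility of the Transition Functions).** *If distinct components differ almost everywhere, then $h=g_i=h_i$ on $\operatorname{cl}(\mathcal X^{h_i})$.*

**Proof.** On a dense subset of $\mathcal X^{h_i}$, the only component equal to $h$ is $h_i$. At each such point the nonempty set $\tilde{\mathcal I}(x)$ must be $\{i\}$, so $h=g_i=h_i$ there. These equalities extend to the closure by continuity. ∎
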